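\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ai}{\mathcal{A}}
\newcommand{\Fi}{\mathcal{F}}
\newcommand{\ct}{\overline{\theta}}
\newcommand{\cm}{\overline{\mu}}
\newcommand{\loss}{\nabla_\theta \ell}
\newcommand{\losst}{\tilde{\nabla} \ell}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Deep Q-Learning: A Short Asymptotic Analysis\\ via Occupation Measures of Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Q-Learning trains a neural network on the transitions of a controlled Markov process. A theorem of Ramaswamy and H\"ullermeier describes the limit of this training: the loss gradient averages to zero under a limiting state-action distribution, and that distribution is stationary. We give a short, self-contained proof under the same assumptions. It averages entire transitions and needs one lemma and one telescoping identity, with no differential equation and no Lipschitz estimate. The argument also covers unbounded activations and uniform experience replay. The theorem must be read as a description of the limit whenever there is one. We show by example that its assumptions do not imply convergence, and we prove an averaged form that holds without convergence.
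\end{abstract}

\section{Introduction}

In reinforcement learning, an agent improves its decisions using rewards collected from its environment. \emph{Deep Q-Learning} \cite{mnih} does so by fitting a neural network, the Deep Q-Network (DQN), to the optimal Q-function. The network influences the actions, and the actions determine the data. An asymptotic analysis must therefore describe the weights and the data together.

Ramaswamy and H\"ullermeier \cite[Theorem~1]{RH} give such a description without assuming that the state process has a unique stationary distribution. Their argument follows Borkar's treatment of stochastic approximation with controlled Markov noise \cite{borkar} and rests on nine lemmas. It establishes Lipschitz continuity of the loss gradient, compares the iterates with non-autonomous differential equations through Gronwall's inequality, compactifies the state space, extracts limits in a space of measure-valued paths, and concludes with viability theory.

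Occupation measures offer another approach to stochastic approximation \cite{BS}. The work closest to ours in method is that of Bianchi and Rios-Zertuche \cite{BRZ}, which builds on \cite{BPR}. They replace trajectory tracking by identities for the step-size weighted occupation measure of positions and velocities. Their recursion has a set-valued drift and martingale noise, and contains no controlled state process.

Convergence itself is a separate question. Avrachenkov et al.\ \cite{ABDP} point out that the DQN update is not a gradient step and has no evident reason to converge. Tsitsiklis and Van Roy \cite{TVR} give a nonlinear approximator for which temporal-difference learning spirals to infinity, and Gopalan and Thoppe \cite{GT} study oscillations under $\epsilon$-greedy exploration.

\paragraph{Our contributions.}
We prove the theorem of \cite{RH} from the occupation measure of the whole transition $(\theta_n,x_n,a_n,x_{n+1})$. Including the next state removes most of the work. The \emph{sampled} update is a continuous function of the transition, and its average telescopes exactly. The limiting measure can be identified using bounded test functions that have nothing to do with the network. Thus the noise in the update never has to be estimated. The complete argument consists of Lemma~\ref{lem} and Theorem~\ref{thm}, and uses no result from \cite{RH} or from stochastic approximation theory.

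The statement in \cite{RH} concerns ``the limit'' of the algorithm. We prove it for the limit of the weights, for the limit along a limiting trajectory that is used in the proof given there, and for a more general subsequential notion. The text of \cite{RH} also asserts that a limit always exists. We do not prove this assertion, because it is false. In Proposition~\ref{prop}, all the assumptions hold and not even an accumulation point of the weights satisfies the conclusion. Corollary~\ref{cor} gives a version that is valid on almost every run.

The tools are classical. Martingale test functions are used to obtain stationarity in \cite{borkar,RH}, telescoping under an occupation measure is the idea of \cite{BPR,BRZ}, and empirical measures of consecutive states are familiar from large deviations for Markov chains \cite{DE}. What we add is their combination into a direct proof, and the example.

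\section{PRELIMINARIES}

\subsection{Deep Q-Network (DQN)}

The state space is $\Sb=\Rb^m$. The action set $\Ai$ is finite, and we identify it with a subset of $\Rb$. The environment has transition kernel $p(dy\mid x,a)$, reward function $r$ and discount factor $\alpha\in(0,1]$.

A DQN is a feedforward network with weights $\theta\in\Rb^d$. Each unit applies an activation function to a weighted sum of its inputs, with or without a bias. The output $Q(x,a;\theta)$ is a weighted sum of the units in the output layer of action $a$. A bounded activation is called \emph{squashing}.

\subsection{Standard facts}

We write $\Rightarrow$ for weak convergence. Besides elementary measure theory, we use the following facts; see \cite{billingsley,durrett} for the first three.
\begin{itemize}
\item[(F1)] A martingale that is bounded in $L^2$ converges almost surely.
\item[(F2)] The probability measures on a compact metric space form a compact metrizable space under weak convergence.
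\item[(F3)] A probability measure on a Euclidean space is determined by its characteristic function. By continuity, the values at rational points suffice.
\item[(F4)] (Dirichlet's test) If $\gamma(n)$ decreases to $0$ and $\sum_n c_n$ has bounded partial sums, then $\sum_n\gamma(n)c_n$ converges.
\end{itemize}

\section{DEEP Q-LEARNING}

Let the weights, states and actions $(\theta_n,x_n,a_n)$ be adapted to a filtration $(\Fi_n)$, and let $x_{n+1}$ have conditional law $p(\cdot\mid x_n,a_n)$ given $\Fi_n$. The rule for choosing actions is otherwise arbitrary. With $\xi_n\coloneqq(\theta_n,x_n,a_n,x_{n+1})$, the algorithm is
\begin{equation}\label{eq:alg}
\theta_{n+1}=\theta_n+\gamma(n)\,G(\xi_n),
\end{equation}
where
\[
G(\theta,x,a,y)\coloneqq\Big(r(x,a)+\alpha\max_{a'\in\Ai}Q(y,a';\theta)-Q(x,a;\theta)\Big)\nabla_\theta Q(x,a;\theta).
\]
A probability measure $\mu$ on $\Sb\times\Ai$ is \emph{stationary} if
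\begin{equation}\label{eq:stat}
\mu(dy\times\Ai)=\int p(dy\mid x,a)\,\mu(dx,da).
\end{equation}
This says that the state marginal of $\mu$ is a stationary distribution of the state process when actions are drawn from $\mu(da\mid x)$. It is the notion used in \cite{RH}.

\medskip
\noindent\emph{Note on notation:} The kernel is written $p(dy\mid x,a,\theta)$ in \cite{RH}, but depends on $\theta$ only through the action. We omit that argument.

\subsection{Assumptions}

We work under the assumptions of \cite{RH}.
\begin{itemize}
\item[(A1)] The step sizes $\gamma(n)$ are positive, non-increasing numbers with $\sum_n\gamma(n)=\infty$ and $\sum_n\gamma(n)^2<\infty$.
\item[(A2)] Almost surely, the sequences $(\theta_n)$ and $(x_n)$ are bounded.
\item[(A3)] For each $a$, the map $x\mapsto p(\cdot\mid x,a)$ is weakly continuous.
\item[(A4)] All activations are squashing and of class $C^2$.
\item[(A5)] The function $r$ is continuous.
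\end{itemize}

\subsection{Properties of the loss gradient}\label{sec:grad}

The loss gradient and its average under a measure $\mu$ are
\begin{align*}
\loss(\theta,x,a)&\coloneqq\int G(\theta,x,a,y)\,p(dy\mid x,a),\\
\losst(\theta,\mu)&\coloneqq\int\loss(\theta,x,a)\,\mu(dx,da).
\end{align*}
By the chain rule, $Q$ and $\nabla_\theta Q$ are continuous, and hence so is $G$. For fixed $\theta$, the function $y\mapsto\max_{a'}Q(y,a';\theta)$ is continuous and, by (A4), bounded. Therefore (A3) makes $\loss(\theta,\cdot,\cdot)$ continuous. We need nothing else about the network.

\section{CONVERGENCE ANALYSIS}\label{sec:conv}

Put $t_n\coloneqq\sum_{j<n}\gamma(j)$, and let $\ct$ be the piecewise linear path with $\ct(t_n)=\theta_n$. For $t\in[t_n,t_{n+1})$, put $\xi(t)\coloneqq\xi_n$ and $\mu(t)\coloneqq\delta_{(x_n,a_n)}$. The occupation measures of an interval $I=[s,s']$ are
\[
\lambda_I\coloneqq\frac1{|I|}\int_I\delta_{\xi(t)}\,dt,\qquad
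\mu_I\coloneqq\frac1{|I|}\int_I\mu(t)\,dt.
\]
Thus $\lambda_I$ is a distribution of $(\theta,x,a,y)$ whose $(x,a)$-marginal is $\mu_I$. By (A2), all $\lambda_I$ are carried by one compact set, which depends on the sample path. Since $\ct$ has slope $G(\xi(t))$,
\begin{equation}\label{eq:tel}
\int G\,d\lambda_I=\frac{\ct(s')-\ct(s)}{s'-s}.
\end{equation}
We call intervals $I_1,I_2,\dots$ \emph{windows} if their left endpoints tend to infinity and $\inf_k|I_k|>0$.

\begin{lemma}\label{lem}
Almost surely, whenever $\lambda_{I_k}\Rightarrow\lambda$ along windows $I_k$,
\begin{equation}\label{eq:dis}
\lambda(d\theta,dx,da,dy)=\nu(d\theta,dx,da)\,p(dy\mid x,a),
\end{equation}
where $\nu$ is the $(\theta,x,a)$-marginal of $\lambda$. Moreover, the $(x,a)$-marginal of $\lambda$ is stationary.
\end{lemma}

\begin{proof}
For bounded continuous $g$,
\begin{equation}\label{eq:test}
\sum_n\gamma(n)g(\xi_n)\ \text{converges}\quad\Longrightarrow\quad\int g\,d\lambda=0.
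\end{equation}
Indeed, $t\mapsto\int_0^tg(\xi(s))\,ds$ linearly interpolates the partial sums. It therefore has a finite limit, and its increments over $I_k$ tend to zero.

Let $h(\xi)=e^{\mathrm i\langle q,\xi\rangle}$ and $ph(\theta,x,a)\coloneqq\int h(\theta,x,a,y)\,p(dy\mid x,a)$. As $h$ is the product of a function of $y$ and a function of $(\theta,x,a)$, (A3) shows that $ph$ is continuous. For $g=h-ph$, the partial sums in \eqref{eq:test} form a martingale with second moments at most $4\sum_n\gamma(n)^2$. By (F1), almost surely they converge for all rational vectors $q$. This event does not depend on the windows. On it, $\int h\,d\lambda=\int ph\,d\nu$ for all rational $q$, and (F3) gives \eqref{eq:dis}.

Next take $g=f(y)-f(x)$ with $f$ bounded and continuous. The sums $\sum_{j<n}g(\xi_j)=f(x_n)-f(x_0)$ are bounded, so (F4) and \eqref{eq:test} give $\int g\,d\lambda=0$. Hence the $x$- and $y$-marginals of $\lambda$ agree. By \eqref{eq:dis}, this is \eqref{eq:stat}.
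\end{proof}

The limits in \cite{RH} are taken by shifting time. Call a pair of paths $(\theta^\infty,\mu^\infty)$, with $\mu^\infty$ measurable, a \emph{limiting trajectory} if there are times $\tau_j\to\infty$ such that $\ct(\tau_j+\cdot)\to\theta^\infty$ locally uniformly and
\[
\mu_{\tau_j+I}\Rightarrow\mu^\infty_I\coloneqq\frac1{|I|}\int_I\mu^\infty(t)\,dt
\quad\text{for every }I=[s,s'],\ 0\le s<s'.
\]
Convergence in the path space of \cite{RH} implies the last condition: take the indicator of $I$ as the test function in time. Note that $\mu^\infty(t)$ is determined only for almost every $t$.

\begin{theorem}\label{thm}
Assume (A1)--(A5). Almost surely,
\begin{equation}\label{eq:main}
\losst(\ct^\infty,\cm^\infty)=0\quad\text{and}\quad\cm^\infty\text{ is stationary}
\end{equation}
for every pair $(\ct^\infty,\cm^\infty)$ that is a limit of \eqref{eq:alg} in any of the following senses.
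\begin{enumerate}[label=(\alph*)]
\item Along some windows, $\sup_{t\in I_k}\lVert\ct(t)-\ct^\infty\rVert\to0$ and $\mu_{I_k}\Rightarrow\cm^\infty$.
\item For some limiting trajectory, $\theta^\infty(t)\to\ct^\infty$ as $t\to\infty$, and $\cm^\infty$ is the weak limit of $\mu^\infty(t)$ or, more generally, a weak accumulation point of the sequence $\mu^\infty_{[k,k+1]}$.
\item We have $\theta_n\to\ct^\infty$, and $\cm^\infty$ is in the weak closure of $\{\mu^\infty(t):t\notin N\}$ for some limiting trajectory. Here $N$ is a Lebesgue null set determined by that trajectory.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By (F2), pass to a subsequence with $\lambda_{I_k}\Rightarrow\lambda$. The $(x,a)$-marginal of $\lambda$ is $\cm^\infty$. Its $\theta$-marginal is $\delta_{\ct^\infty}$, because $\ct\to\ct^\infty$ on the windows and $\theta_{n+1}-\theta_n\to0$. By Lemma~\ref{lem}, $\cm^\infty$ is stationary and
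\[
\losst(\ct^\infty,\cm^\infty)\overset{\eqref{eq:dis}}{=}\int G\,d\lambda=\lim_{k\to\infty}\int G\,d\lambda_{I_k}\overset{\eqref{eq:tel}}{=}0.
\]

(b) For each $k$, choose $j$ so large that $\ct(\tau_j+\cdot)$ is within $1/k$ of $\theta^\infty$ on $[k,k+1]$, and $\mu_{\tau_j+[k,k+1]}$ is within $1/k$ of $\mu^\infty_{[k,k+1]}$ in the metric of (F2). A subsequence of the windows $I_k=\tau_j+[k,k+1]$ then satisfies (a).

(c) With $\ct^\infty$ fixed, \eqref{eq:main} says that the measure integrates countably many continuous functions $g$ to zero. These are the components of $\loss(\ct^\infty,\cdot,\cdot)$ and, by (F3), the functions $\int f(y)\,p(dy\mid x,a)-f(x)$ with $f=e^{\mathrm i\langle q,\cdot\rangle}$ and $q$ rational. Part (a), applied to the windows $\tau_j+[0,T]$, gives $\int_0^T\!\int g\,d\mu^\infty(t)\,dt=0$ for all $T$. Also, all $\mu^\infty_{[0,T]}$ are carried by one compact set. So, for $t$ outside a null set $N$, the measure $\mu^\infty(t)$ is carried by that set and integrates every $g$ to zero. These properties pass to weak limits.
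\end{proof}

\subsection{On the scope and implications of the theorem}

Case (b) contains the limit taken in the proof of \cite[Theorem~1]{RH}. Case (c) treats convergent weights and subsequential limits of $\mu^\infty(t)$. Case (a) needs no limiting trajectory and yields a computable measure. If $\theta_n\to\ct^\infty$, then the empirical measures
\[
\mu_{[0,t_n]}=\frac1{t_n}\sum_{j<n}\gamma(j)\,\delta_{(x_j,a_j)}
\]
have accumulation points by (F2), and each of them satisfies \eqref{eq:main}. To see this, use the windows $[\sqrt{t_n},t_n]$, which omit a vanishing fraction of the mass.

The analysis in \cite{RH} also passes to the recursion with $\loss$ in place of $G$. Our proof applies to it unchanged, since $\loss$ is jointly continuous. Indeed, along a convergent sequence of arguments $(\theta,x,a)$, the integrands $G(\theta,x,a,\cdot)$ are uniformly bounded and converge locally uniformly, while the measures $p(\cdot\mid x,a)$ converge weakly and are therefore tight.

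The existence of a limit cannot be added to the conclusion.

\begin{proposition}\label{prop}
For every $\alpha\in(0,1]$ and every network depth, there is a deterministic run of \eqref{eq:alg} that satisfies (A1)--(A5) and has the following properties. There is exactly one stationary measure $\mu^*$, it is uniform on eight points, and $\losst(\theta,\mu^*)\ne0$ at every accumulation point $\theta$ of $(\theta_n)$. In particular, $(\theta_n)$ does not converge.
\end{proposition}

The proof is in Appendix~\ref{sec:app}. In \cite{RH}, convergence is derived from the statement that a solution of a differential equation confined to a closed set tends to an equilibrium. That statement fails for a rotation of the plane.

The example also shows that time averaging is needed to define $\cm^\infty$. The paragraph preceding \cite[Theorem~1]{RH} takes limits of the measures $\mu(t_n)$ themselves. Such limits are Dirac measures, and in the example no Dirac measure is stationary.

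Without convergence, the conclusion holds once the weights are averaged too.

\begin{corollary}\label{cor}
Assume (A1)--(A5). Almost surely, any windows with $|I_k|\to\infty$ have a subsequence along which $\lambda_{I_k}$ converges. For every such limit, $\int\loss\,d\nu=0$ and the $(x,a)$-marginal of $\nu$ is stationary.
\end{corollary}

\begin{proof}
By (A2), the right side of \eqref{eq:tel} tends to zero. Apply (F2) and Lemma~\ref{lem}.
\end{proof}

\section{Weakening (A4) to continuously differentiable activations}

Theorem~\ref{thm} remains true for $C^1$ activations, bounded or not. The function $G$ is still continuous, and Lemma~\ref{lem} does not involve the network. Since $\lambda$ has compact support, $G$ is $\lambda$-integrable. By \eqref{eq:dis} and Fubini's theorem, $\loss(\ct^\infty,\cdot,\cdot)$ is defined $\cm^\infty$-almost everywhere, and the proofs of (a) and (b) stand.

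For (c), let $B$ be a closed ball containing all $x_n$, and let $\chi$ be continuous, compactly supported and equal to $1$ on $B$. If $\mu$ is stationary and carried by $B\times\Ai$, then $p(B\mid x,a)=1$ for $\mu$-almost all $(x,a)$. Replacing $G$ by $\chi(y)G$ in the definition of $\loss$ therefore leaves $\losst(\ct^\infty,\mu)$ unchanged for every such $\mu$. The replacement makes $\loss(\ct^\infty,\cdot,\cdot)$ continuous, so the proof of (c) applies.

\section{Extension to uniform experience replay}

Write $z_n\coloneqq(x_n,a_n,x_{n+1})$, and suppose that mini-batches are drawn uniformly from the last $H$ transitions. For $n\ge H$, the update is
\[
\theta_{n+1}=\theta_n+\gamma(n)\sum_{j=0}^{H-1}b_{n,j}\,G(\theta_n,z_{n-j}),
\]
where $b_{n,j}$ is the fraction of the batch with index $n-j$. It is $\Fi_{n+1}$-measurable, and $\mathbb E[b_{n,j}\mid\Fi_n,x_{n+1}]=1/H$. Define $\hat\lambda_I$ like $\lambda_I$, with $\sum_jb_{n,j}\delta_{(\theta_n,z_{n-j})}$ in place of $\delta_{\xi_n}$. Then \eqref{eq:tel} holds for $\hat\lambda_I$. Lemma~\ref{lem} still holds for $\lambda_I$, as its proof does not use the update rule.

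For $h=e^{\mathrm i\langle q,\cdot\rangle}$, the difference $\sum_jb_{n,j}h(\theta_n,z_{n-j})-h(\xi_n)$ is the sum over $j$ of
\[
\Big(b_{n,j}-\frac1H\Big)h(\theta_n,z_{n-j})
+\frac{h(\theta_n,z_{n-j})-h(\xi_{n-j})}{H}
+\frac{h(\xi_{n-j})-h(\xi_n)}{H}.
\]
Multiply by $\gamma(n)$ and sum over $n$. The first series converges almost surely by (F1). The second has terms $O(\gamma(n-H)^2)$, because $\lVert\theta_n-\theta_{n-j}\rVert=O(\gamma(n-H))$ by (A2). The third converges by (F4).

As in \eqref{eq:test}, it follows that almost surely $\int h\,d\hat\lambda_{I_k}-\int h\,d\lambda_{I_k}\to0$ for all windows and all rational $q$. By (F2) and (F3), the two sequences of measures converge along the same subsequences, to the same limits. Hence Theorem~\ref{thm} holds with replay, whether $\mu(t)$ records the visited or the replayed state-action pairs.

\section{CONCLUSION}

Both assertions about the limit of Deep Q-Learning follow from telescoping. Increments of the weights give the vanishing loss gradient, and increments of functions of the state give stationarity. A martingale with bounded increments connects both to the transition kernel. Assumptions (A1)--(A5) thus describe every limit of the algorithm, while a guarantee of convergence requires further hypotheses.

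\begin{thebibliography}{99}

\bibitem{ABDP} K.~E. Avrachenkov, V.~S. Borkar, H.~P. Dolhare and K.~Patil. Full gradient DQN reinforcement learning: a provably convergent scheme. arXiv:2103.05981, 2021.

\bibitem{BS} M.~Bena\"im and S.~J. Schreiber. Ergodic properties of weak asymptotic pseudotrajectories for semiflows. \emph{Journal of Dynamics and Differential Equations}, 12(3):579--598, 2000.

\bibitem{BRZ} P.~Bianchi and R.~Rios-Zertuche. A closed-measure approach to stochastic approximation. arXiv:2112.05482, 2021.

\bibitem{billingsley} P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, 2nd edition, 1999.

\bibitem{BPR} J.~Bolte, E.~Pauwels and R.~Rios-Zertuche. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. arXiv:2006.00098, 2020.

\bibitem{borkar} V.~S. Borkar. Stochastic approximation with `controlled Markov' noise. \emph{Systems \& Control Letters}, 55(2):139--145, 2006.

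\bibitem{BB} D.~Brandfonbrener and J.~Bruna. Geometric insights into the convergence of nonlinear TD learning. arXiv:1905.12185, 2019.

\bibitem{DE} P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

\bibitem{durrett} R.~Durrett. \emph{Probability: Theory and Examples}. Cambridge University Press, 4th edition, 2010.

\bibitem{GT} A.~Gopalan and G.~Thoppe. Does DQN learn? arXiv:2205.13617, 2022.

\bibitem{mnih} V.~Mnih et al. Human-level control through deep reinforcement learning. \emph{Nature}, 518:529--533, 2015.

\bibitem{ollivier} Y.~Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

\bibitem{RH} A.~Ramaswamy and E.~H\"ullermeier. Deep Q-Learning: theoretical insights from an asymptotic analysis. \emph{IEEE Transactions on Artificial Intelligence}, 2021, doi:10.1109/TAI.2021.3111142. Numbering follows arXiv:2008.10870.

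\bibitem{TVR} J.~N. Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42(5):674--690, 1997.

\end{thebibliography}

\appendix
\section{Appendix: Proof of Proposition~\ref{prop}}\label{sec:app}

As in the spiral example of \cite{TVR}, a cyclic chain makes the approximation rotate; see \cite{ollivier,BB} for the role of irreversibility. Here the approximator must also be a network, and its weights must stay bounded.

\paragraph{The environment.}
Take $\Sb=\Rb^2$, $r\equiv1$ and a single action, which we drop from the notation. Let $\omega_j=j\pi/4$ and $v_j=(\cos\omega_j,\sin\omega_j)$, so that $v_{j+8}=v_j$. Define
\[
p(\cdot\mid x)=\frac{\sum_{j=0}^7\kappa_j(x)\,\delta_{v_{j+1}}}{\sum_{j=0}^7\kappa_j(x)},
\qquad
\kappa_j(x)=\prod_{0\le i\le7,\ i\ne j}\lVert x-v_i\rVert.
\]
This kernel is continuous, is carried by the eight points $v_j$, and sends $v_j$ to $v_{j+1}$. Its only stationary distribution is therefore the uniform law $\mu^*$ on these points. Start at $x_0=v_0$, so that $x_n=v_n$.

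\paragraph{The network.}
Take $L\ge1$ layers of one unit each, without biases. For now, let the first activation be $P(z)=z+z^2+z^3$ and let the others be the identity. We make them squashing at the end. With $\theta=(w_1,\dots,w_L,u)\in\Rb^L\times\Rb^2$,
\[
Q(x;\theta)=W\,P(\langle u,x\rangle),\qquad W=w_1\cdots w_L.
\]
Write $u=\rho(\cos\varphi,\sin\varphi)$ and $\psi_j=\omega_j-\varphi$. Then $Q(v_j;\theta)=\sum_{k=0}^3A_k\cos k\psi_j$, where $A_k=Wc_k$ and
\[
c_0=c_2=\tfrac12\rho^2,\qquad c_1=\rho+\tfrac34\rho^3,\qquad c_3=\tfrac14\rho^3.
\]

\paragraph{The averaged update.}
Put $F(\theta)\coloneqq\losst(\theta,\mu^*)=\frac18\sum_{j=0}^7D_j\nabla_\theta Q(v_j;\theta)$, where
\begin{align*}
D_j&=1+\alpha Q(v_{j+1};\theta)-Q(v_j;\theta)\\
&=1-\sum_{k=0}^3A_k\big[(1-\alpha\cos\omega_k)\cos k\psi_j+\alpha\sin\omega_k\sin k\psi_j\big].
\end{align*}
Let $\beta_0=1-\alpha$ and $\beta_k=(1-\alpha\cos\omega_k)/2>0$ for $k=1,2,3$. Define
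\[
V(\theta)\coloneqq\frac12\sum_{k=0}^3\beta_kA_k^2-A_0=\frac12\big(W^2R(\rho)-W\rho^2\big),
\qquad R\coloneqq\sum_{k=0}^3\beta_kc_k^2.
\]
This is a polynomial in $\theta$ and does not depend on $\varphi$.

The average of a trigonometric polynomial of degree less than $8$ over $\psi_0,\dots,\psi_7$ is its constant term. Hence, for $\rho>0$ and $\zeta\in\{w_1,\dots,w_L,\rho\}$,
\begin{align}
\frac18\sum_{j=0}^7D_j\,\partial_\zeta Q(v_j;\theta)&=\partial_\zeta A_0-\sum_{k=0}^3\beta_kA_k\,\partial_\zeta A_k=-\partial_\zeta V,\label{eq:rad}\\
\frac18\sum_{j=0}^7D_j\,\partial_\varphi Q(v_j;\theta)&=-\frac\alpha2\sum_{k=1}^3kA_k^2\sin\omega_k.\label{eq:ang}
\end{align}
Polar coordinates are orthogonal, so \eqref{eq:rad} gives $\langle\nabla V,F\rangle=-\lVert\nabla V\rVert^2\le0$. As $\sin\omega_k>0$ for $k=1,2,3$, equation \eqref{eq:ang} gives $F(\theta)\ne0$ whenever $W\rho\ne0$.

\paragraph{A compact set without zeros.}
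We have $V<0$ exactly when $\rho>0$ and $0<W<\rho^2/R(\rho)$. Choose $\theta_0$ with $w_1=\dots=w_L$ and $V(\theta_0)=-2\eta<0$, and let
\[
K\coloneqq\{\theta:\ w_1=\dots=w_L,\ V(\theta)\le-\eta\}.
\]
Minimizing over $W$ gives $V\ge-\rho^4/(8R(\rho))$. Since $R(\rho)\ge\beta_1\rho^2+\beta_3\rho^6/16$, this bound tends to $0$ as $\rho\to0$ and as $\rho\to\infty$. On $K$, therefore, $\rho$ stays in a compact subset of $(0,\infty)$, and $W$ is positive and bounded. Thus $K$ is compact, and $F$ has no zero in $K$.

\paragraph{The iterates.}
Let $\mathcal B$ be a closed ball containing all points within distance $1$ of $K$. The eight polynomial maps $G(\cdot,v_j,v_{j+1})$ are Lipschitz on $\mathcal B$ and bounded there by some $M\ge1$. Take $\gamma(n)=1/(n+n_0)$ with $n_0\ge8M$.

If $\theta_n\in K$, then the next eight iterates lie within $8M\gamma(n)\le1$ of $\theta_n$. Also, $|\gamma(n+j)-\gamma(n)|\le8\gamma(n)^2$ for $0\le j\le8$. Hence
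\[
\theta_{n+8}=\theta_n+8\gamma(n)F(\theta_n)+O(\gamma(n)^2).
\]
Taylor's formula and $\langle\nabla V,F\rangle\le0$ now give
\[
V(\theta_{n+8})\le V(\theta_n)+C\gamma(n)^2,
\]
with $C$ independent of $n$ and $n_0$. Increase $n_0$ until $C\sum_n\gamma(n)^2\le\eta$. By symmetry, each update preserves $w_1=\dots=w_L$. Induction yields $\theta_{8n}\in K$ for all $n$. So all iterates lie in $\mathcal B$, and all their accumulation points lie in $K$, where $F\ne0$.

\paragraph{Squashing the activations.}
For $\theta\in\mathcal B$ and $x\in\{v_0,\dots,v_7\}$, the inputs of all units lie in one bounded open interval. Replace each activation by a smooth function with compact range that agrees with it on this interval. This changes neither the iterates nor $F$ on $K$, and (A1)--(A5) now all hold.

Finally, if $(\theta_n)$ converged, Theorem~\ref{thm}(a) and the uniqueness of $\mu^*$ would make its limit a zero of $F$ in $K$. Hence it does not converge. \qed

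\end{document}
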